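\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\newcommand{\A}{{\sf A}}
\newcommand{\Om}{{\sf O}}
\newcommand{\N}{\mathcal{N}}

\title{First-Order Attainable Knowledge and Omniscience\\
with Cardinal Bounds on Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized the propositional logic of two modalities, knowledge from finitely many pieces of evidence and knowledge from all of them, and asked for a first-order axiomatization. This paper gives a strongly complete one for constant domains and rigid terms, in any signature, with or without equality. More generally, it axiomatizes the modalities ``known from fewer than $\kappa$ pieces of evidence'' for an arbitrary set of finite and infinite bounds $\kappa$. The system is always sound and weakly complete. It is strongly complete exactly when no infinite cardinal bound is the supremum of the smaller bounds. If no bound is singular, then the logic of the domains of size at most an infinite cardinal $\delta$ is obtained by adding the Barcan formulae for the bounds above $\delta$.
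\end{abstract}

\section{Introduction}

Each instance of a universal statement may have a finite verification while the statement itself has none. In a language with quantifiers, therefore, the amount of evidence that an agent can examine interacts with the number of objects that she reasons about. This paper describes that interaction.

Naumov and Tao~\cite{nt21} model a piece of evidence as an equivalence relation on epistemic worlds. They write $\A\phi$ (\emph{attainable knowledge}) if finitely many pieces establish $\phi$, and $\Om\phi$ (\emph{omniscience}) if all pieces together do. Their main theorem says that S4 for $\A$, S5 for $\Om$, and the axiom $\A\phi\to\Om\phi$ form a sound and strongly complete propositional system. They observe that the Barcan formula holds for $\Om$ and fails for $\A$, and they leave the first-order axiomatization as an open problem. We solve this problem as a special case of a more general one.

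\subsection{Counting the Evidence}

A \emph{bound} is a nonzero cardinal or the symbol $\infty$, which exceeds all cardinals. Formula $\K_\kappa\phi$ will mean that $\phi$ can be known from fewer than $\kappa$ pieces of evidence. Thus, $\A$ is $\K_{\aleph_0}$ and $\Om$ is $\K_\infty$. Also, $\K_1$ is the universal modality, $\K_2$ is knowledge from a single observation, and $\K_{\aleph_1}$ is knowledge from countably many.

Our language has a modality for each member of a nonempty set $\Lambda$ of bounds. An infinite cardinal $\kappa\in\Lambda$ is a \emph{limit bound} if $\kappa=\sup\{\lambda\in\Lambda\mid\lambda<\kappa\}$. Set $\Lambda$ is \emph{discrete} if it has no limit bounds. For example, each finite set is discrete, as are $\{1,2,\dots\}\cup\{\infty\}$ and $\{\aleph_n\mid n<\omega\}\cup\{\infty\}$. Set $\{1,2,\dots\}\cup\{\aleph_0,\infty\}$ is not.

\subsection{Grand Hotel Example}

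As in~\cite{nt21}, think of a hotel in which an observation reveals whether one room is occupied. Suppose that all patterns of occupancy are possible and that the hotel happens to be full. Let variable $x$ range over the rooms and let $P(x)$ say that room $x$ is occupied. Then $\forall x\,\K_2P(x)$ is true. If the hotel has $\delta$ rooms, then $\K_\kappa\forall x\,P(x)$ is true just when $\kappa>\delta$. Hence, the Barcan formula
$$\forall x\,\K_\kappa\phi\to\K_\kappa\forall x\,\phi$$
fails here for $1<\kappa\le\delta$. It cannot fail in a domain of size $\delta$ for an infinite regular $\kappa>\delta$, since the evidence for the separate instances can be pooled.

Equality brings in another principle. The domain is the same in all worlds, so no observation is needed to learn its size. If $\theta_n$ says that there are at most $n$ objects, then $\theta_n\to\A\theta_n$ is valid. We will see that no finite list of valid schemata for $\A$ and $\Om$ yields all of these formulae.

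\subsection{Related Semantics}

Quantified S4 is complete for topological models with constant domains~\cite{rs63}. Kremer~\cite{k14} proved its strong completeness for the rational line with a countable domain. The rational line has a base of clopen sets, each of which can be read as a yes/no observation. Thus, his theorem already covers modality $\A$ alone, in countable languages without equality. Constant-domain completeness without the Barcan formula is also known for neighbourhood semantics~\cite{ap06}, including logics with $\omega$-rules~\cite{t25}.

Propositional modalities indexed by resources appear in budget-constrained knowledge~\cite{nt15}, in stratified evidence logics~\cite{bfhl19}, which can count evidence sets in neighbourhood models, and in the semiring-annotated topological semantics of~\cite{mmps26}. The idea that resources add up when knowledge is combined comes from this line of work. In our setting, one family of equivalence relations over one domain must realize all the modalities at once, and the only resource is the actual cardinality of a subfamily.

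\subsection{Logical System}

Our system adds to classical predicate logic the Truth and Positive Introspection axioms, Negative Introspection for $\K_1$ and $\K_\infty$, a rule for combining evidence, and a Rigidity axiom that matters only in the presence of equality. For models with constant domains and rigid terms, we prove the following.

\begin{enumerate}
\item For every $\Lambda$ and every signature, the system is sound and weakly complete. It is strongly complete if and only if $\Lambda$ is discrete. In all other cases, no sound finitary system is strongly complete (Theorems~\ref{soundness}, \ref{main}, \ref{weak}, and~\ref{noncompact}).
\item If $\Lambda$ contains no singular cardinal and $\delta$ is infinite, then the formulae valid over domains of size at most $\delta$ are axiomatized by adding the Barcan formula for each bound above $\delta$ (Theorem~\ref{weak}).
\item For $\A$ and $\Om$ without equality, the axioms of~\cite{nt21} together with classical predicate logic are strongly complete. With equality, it suffices to add Rigidity, and finitely many schemata do not suffice (Corollary~\ref{open problem} and Theorem~\ref{not finite}).
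\item For the non-discrete set $\{1,2,\dots\}\cup\{\aleph_0,\infty\}$ and countable signatures, an $\omega$-rule restores strong completeness. Once $\aleph_2$ is added to this set, satisfiability in a language with equality depends on the Continuum Hypothesis (Theorems~\ref{omega} and~\ref{ch}).
\end{enumerate}

The completeness proof has two parts. One grows a tree of maximal consistent sets over a common domain. The other turns these sets into a hotel in which each sentence $\K_\kappa\phi$ is a secret shared among a suitable number of rooms. An agent who opens too few of these rooms learns nothing from them.

\subsection{Outline}

Sections~\ref{syntax section} and~\ref{axioms section} present the language and the system, and Section~\ref{soundness section} verifies soundness. Section~\ref{canonical section} builds a model from a suitable family of maximal consistent sets. Section~\ref{completeness section} constructs such a family and draws the consequences. Section~\ref{limit section} treats limit bounds. We work in ZFC throughout.

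\section{Syntax and Semantics}\label{syntax section}

Fix a nonempty set $\Lambda$ of bounds and a signature of predicate and function symbols. The signature may have any size and contains at least one predicate symbol. Symbols may be nullary. Equality may be present or absent and is not counted as a predicate symbol. Terms are built from countably many variables.

\begin{definition}
Language $\Phi$ is given by the grammar
$$\phi:=\bot\mid P(t_1,\dots,t_n)\mid t_1=t_2\mid\phi\to\phi\mid\forall x\,\phi\mid\K_\kappa\phi,$$
where $\kappa\in\Lambda$ and the clause $t_1=t_2$ is omitted if equality is absent.
\end{definition}

The other connectives and $\exists$ are the usual abbreviations. A formula is \emph{pure} if it contains no predicate symbols and no modalities. A \emph{knowledge sentence} is a sentence of the form $\K_\kappa\phi$, and $\kappa$ is its bound.

\begin{definition}
An evidence model is a tuple $\langle W,E,\{\sim_e\}_{e\in E},D,\pi\rangle$, where
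\begin{enumerate}
\item $W$ is a set of worlds and $E$ is a set of pieces of evidence,
\item each $\sim_e$ is an equivalence relation on $W$,
\item $D$ is a nonempty domain,
\item $\pi$ assigns an operation $D^n\to D$ to each $n$-ary function symbol, and a relation $\pi(P,w)\subseteq D^n$ to each $n$-ary predicate symbol $P$ and world $w$.
\end{enumerate}
The model is \emph{binary} if each relation $\sim_e$ has at most two classes.
\end{definition}

For $F\subseteq E$, notation $w\sim_Fu$ means that $w\sim_eu$ for all $e\in F$.

\begin{definition}\label{sat}
For a world $w$ and an assignment $a$ of elements of $D$ to variables, relation $w,a\Vdash\phi$ is defined by the classical clauses, with $P$ read as $\pi(P,w)$ and equality as identity, and by one more clause:
\begin{quote}
$w,a\Vdash\K_\kappa\phi$ if there is a set $F\subseteq E$ such that $|F|<\kappa$ and $u,a\Vdash\phi$ whenever $w\sim_Fu$.
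\end{quote}
\end{definition}

We call such a set $F$ a \emph{witness}. For $\kappa=\infty$ one may always take $F=E$, so $\A=\K_{\aleph_0}$ and $\Om=\K_\infty$ have the meaning given to them in~\cite{nt21}. We omit $a$ for sentences. A formula is \emph{valid} in a model if it holds at all worlds under all assignments.

\section{Axioms}\label{axioms section}

Let $\kappa\oplus\lambda$ be $\kappa+\lambda-1$ if both bounds are finite and $\max\{\kappa,\lambda\}$ otherwise. This operation is associative and has unit $1$, which we take as the value of the empty sum. If $|F|<\kappa$ and $|G|<\lambda$, then $|F\cup G|<\kappa\oplus\lambda$.

The system has all instances in $\Phi$ of the axioms of classical predicate logic, including the equality axioms if equality is present, and the following axioms for $\kappa\in\Lambda$:
\begin{enumerate}
\item Truth: $\K_\kappa\phi\to\phi$,
\item Positive Introspection: $\K_\kappa\phi\to\K_\kappa\K_\kappa\phi$,
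\item Negative Introspection: $\neg\K_\kappa\phi\to\K_\kappa\neg\K_\kappa\phi$, if $\kappa\in\{1,\infty\}$,
\item Rigidity: $\theta\wedge\K_\kappa\phi\to\K_\kappa(\theta\wedge\phi)$, if $\theta$ is pure.
\end{enumerate}
The inference rules are Modus Ponens, Generalization, and the Combination rule
$$\frac{\phi_1\wedge\dots\wedge\phi_n\to\psi}
{\K_{\kappa_1}\phi_1\wedge\dots\wedge\K_{\kappa_n}\phi_n\to\K_\kappa\psi}\,,
\qquad\text{where } n\ge0\text{ and }\kappa_1\oplus\dots\oplus\kappa_n\le\kappa.$$
For $n=0$, this rule is Necessitation. For $n=1$, it makes $\K_\kappa\phi$ monotone in both $\kappa$ and $\phi$, and we refer to this case as Monotonicity.

We write $\vdash\phi$ if $\phi$ is derivable. For an infinite cardinal $\delta$, we write $\vdash_\delta\phi$ if $\phi$ is derivable with the help of one more axiom:
\begin{enumerate}
\item[5.] Barcan: $\forall x\,\K_\kappa\phi\to\K_\kappa\forall x\,\phi$, if $\kappa\in\Lambda$ is a cardinal greater than $\delta$.
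\end{enumerate}
If no cardinal in $\Lambda$ exceeds $\delta$, then $\vdash_\delta$ is just $\vdash$. For a set $X$ of sentences, $X\vdash_\delta\phi$ means that $\vdash_\delta\chi_1\wedge\dots\wedge\chi_n\to\phi$ for some $\chi_1,\dots,\chi_n\in X$, and similarly for $\vdash$. From now on, $\delta$ is an infinite cardinal and consistency refers to $\vdash_\delta$. A bound $\kappa\in\Lambda$ is \emph{large} if $\kappa>\delta$. This includes $\kappa=\infty$.

We also use the system in the language $\Phi(C)$ obtained by adding a set $C$ of new constants. Replacing such a constant by a fresh variable turns a derivation into a derivation. Hence, new constants are conservative, and $X\vdash_\delta\phi[c/x]$ implies $X\vdash_\delta\forall x\,\phi$ when $c\in C$ occurs in neither $X$ nor $\phi$.

\begin{definition}
If $\kappa$ is large or $\kappa=1\in\Lambda$, let $\Theta_\kappa$ be the set of all formulae $\theta\in\Phi(C)$ such that $\vdash_\delta\theta\to\K_\kappa\theta$. If $1\notin\Lambda$, let $\Theta_1$ be the set of all pure formulae of $\Phi(C)$.
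\end{definition}

\begin{lemma}\label{closure}
Let $\kappa$ be $1$ or a large bound.
\begin{enumerate}
\item $\Theta_\kappa$ contains all pure formulae, all members of $\Theta_1$, and all formulae $\K_\lambda\phi$ with $\lambda\le\kappa$.
\item $\Theta_\kappa$ is closed under $\wedge$, $\vee$, $\exists$, $\forall$, and the replacement of a constant from $C$ by a fresh variable.
\item If $\kappa\in\{1,\infty\}$, then $\Theta_\kappa$ is closed under negation.
\item If $\kappa\in\{1,\infty\}\cap\Lambda$, then $\vdash_\delta\forall x\,\K_\kappa\phi\to\K_\kappa\forall x\,\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $\kappa=1\notin\Lambda$ is immediate. Assume that $\kappa\in\Lambda$ and write $\K$ for $\K_\kappa$. By Monotonicity, $\Theta_\kappa$ is closed under provable equivalence. It contains the pure formulae by Necessitation and Rigidity with $\phi=\top$. The rest of item~1 follows from Positive Introspection and Monotonicity.

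Let $\theta,\theta'\in\Theta_\kappa$. Since $\kappa\oplus\kappa=\kappa$, Combination gives $\theta\wedge\theta'\in\Theta_\kappa$. Each of $\theta$ and $\theta'$ implies $\K(\theta\vee\theta')$, so $\theta\vee\theta'\in\Theta_\kappa$. Likewise, $\theta$ implies $\K\exists x\,\theta$, in which $x$ is not free, so $\exists x\,\theta\in\Theta_\kappa$. Closure under the replacement of constants follows from the remark on derivations above.

If $\kappa$ is a large cardinal bound, then $\forall x\,\theta$ implies $\forall x\,\K\theta$, which implies $\K\forall x\,\theta$ by the Barcan axiom. Suppose instead that $\kappa\in\{1,\infty\}$. By Truth, $\theta$ is equivalent to $\K\theta$, so $\neg\theta\in\Theta_\kappa$ by Negative Introspection. Closure under $\neg$ and $\exists$ gives closure under $\forall$. This proves items~2 and~3.

Item~4 is due to Prior~\cite{p56}. By items~1 and~2, formula $\forall x\,\K\phi$ implies $\K\forall x\,\K\phi$, which implies $\K\forall x\,\phi$ by Truth and Monotonicity.
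\end{proof}

\begin{lemma}\label{free}
$\vdash_\delta\theta\wedge\K_\kappa(\theta\to\phi)\to\K_\kappa\phi$ for each $\theta\in\Theta_1$ and each $\kappa\in\Lambda$.
\end{lemma}
\begin{proof}
If $1\notin\Lambda$, use Rigidity and Monotonicity. Otherwise, $\theta$ implies $\K_1\theta$, and Combination applies because $1\oplus\kappa=\kappa$.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{theorem}[strong soundness]\label{soundness}
Let $X\cup\{\phi\}$ be a set of sentences. If $X\vdash\phi$, then every world of an evidence model that satisfies $X$ satisfies $\phi$. The same holds for $\vdash_\delta$ in models with $|D|\le\delta$, provided that each cardinal in $\Lambda$ above $\delta$ has cofinality above $\delta$.
\end{theorem}

Neither the domain nor the values of terms depend on the world, so the classical axioms and rules are sound. The next three lemmas cover the rest of the system.

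\begin{lemma}
Axioms 1--4 are valid in every evidence model.
\end{lemma}
\begin{proof}
Each $\sim_F$ is an equivalence relation. Reflexivity gives Truth. If $F$ witnesses $\K_\kappa\phi$ at $w$, then by transitivity it witnesses $\K_\kappa\phi$ at every $u\sim_Fw$. Thus, it witnesses $\K_\kappa\K_\kappa\phi$ at $w$. Modalities $\K_1$ and $\K_\infty$ are the Kripke modalities of the equivalence relations $\sim_\varnothing$ and $\sim_E$, which gives Negative Introspection. Finally, under a fixed assignment, a pure formula $\theta$ has the same truth value at all worlds. If it is true, then a witness for $\K_\kappa\phi$ is one for $\K_\kappa(\theta\wedge\phi)$.
\end{proof}

\begin{lemma}
The Combination rule preserves validity in a model.
\end{lemma}
\begin{proof}
Suppose that $F_i$ witnesses $\K_{\kappa_i}\phi_i$ at $w$ for each $i\le n$. The union $F$ of these sets has size less than $\kappa_1\oplus\dots\oplus\kappa_n\le\kappa$. Each world $u\sim_Fw$ satisfies all formulae $\phi_i$, and hence $\psi$.
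\end{proof}

\begin{lemma}
If $\kappa$ is an infinite cardinal and $|D|<\operatorname{cf}\kappa$, then $\forall x\,\K_\kappa\phi\to\K_\kappa\forall x\,\phi$ is valid in the model.
\end{lemma}
\begin{proof}
Choose a witness for $\K_\kappa\phi$ for each value of $x$. The union of these sets has size less than $\kappa$ and witnesses $\K_\kappa\forall x\,\phi$.
\end{proof}

\section{Canonical Model}\label{canonical section}

\begin{theorem}[strong completeness]\label{main}
Let $\Lambda$ be discrete and let $X\cup\{\phi\}$ be a set of sentences.
\begin{enumerate}
\item If $X\nvdash\phi$, then some world of a binary evidence model satisfies $X$ and falsifies $\phi$.
\item Suppose that $\delta$ is regular and that $\Lambda$ and the signature have size at most $\delta$. If $X\nvdash_\delta\phi$, then there is such a model with $|D|\le\delta$.
\end{enumerate}
\end{theorem}

Item~1 follows from item~2 by taking $\delta$ sufficiently large. The proof of item~2 occupies this section and the next. The present section does not assume that $\Lambda$ is discrete, because Section~\ref{limit section} uses it again. Maximal consistent sets always consist of sentences.

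\begin{definition}
A set $S$ of knowledge sentences \emph{fits} a bound $\kappa$ if $\lambda_1\oplus\dots\oplus\lambda_n\le\kappa$ for all distinct sentences $\K_{\lambda_1}\psi_1,\dots,\K_{\lambda_n}\psi_n\in S$.
\end{definition}

For infinite $\kappa$, this says only that each member of $S$ has bound at most $\kappa$.

\begin{definition}\label{family}
Let $C$ be infinite. A \emph{canonical family} is a nonempty set $\N$ of maximal consistent subsets of $\Phi(C)$ such that, for each $Y\in\N$,
\begin{enumerate}
\item[(a)] if $\neg\forall x\,\psi\in Y$, then $\neg\psi[c/x]\in Y$ for some $c\in C$;
\item[(b)] $Y\cap\Theta_1=Z\cap\Theta_1$ for each $Z\in\N$;
\item[(c)] if $\kappa\ne\infty$, $\neg\K_\kappa\psi\in Y$, set $S\subseteq Y$ fits $\kappa$, and $|S|<\kappa$, then $S\cup\{\neg\psi\}\subseteq Z$ for some $Z\in\N$;
\item[(d)] if $\neg\K_\infty\psi\in Y$, then some $Z\in\N$ contains $\neg\psi$ and has the same knowledge sentences as $Y$;
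\item[(e)] if $\K_\kappa\psi\in Y$, then $\K_\lambda\psi\in Y$ for some $\lambda\le\kappa$ that is not a limit bound.
\end{enumerate}
\end{definition}

Fix a canonical family $\N$. For each $\lambda\in\Lambda$ that is neither $1$ nor a limit bound, define the cardinal
$$m(\lambda)=\begin{cases}
\lambda-1,&\text{if $\lambda$ is finite},\\
\sup(\{1\}\cup\{\kappa\in\Lambda\mid\kappa<\lambda\}),&\text{otherwise}.
\end{cases}$$
Then
\begin{equation}\label{m}
1\le m(\lambda)<\lambda,\qquad\text{and}\qquad
\kappa\le m(\lambda)\ \text{ for each }\kappa\in\Lambda\text{ with }\kappa<\lambda.
\end{equation}
Let $\Sigma$ be the set of all knowledge sentences of $\Phi(C)$ whose bound is neither $1$ nor a limit bound. Let $\nu$ be the least infinite cardinal that is not exceeded by any cardinal in $\Lambda$.

\begin{definition}
$E=\{(\K_\lambda\psi,i,j)\mid\K_\lambda\psi\in\Sigma,\ i<\nu,\ j<m(\lambda)\}$.
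\end{definition}

We read $(\sigma,i,j)$ as \emph{room} $j$ on \emph{floor} $i$ of \emph{wing} $\sigma$. An \emph{occupancy} is a function $f:E\to\{\text{vacant},\text{occupied}\}$. A floor with finitely many rooms is \emph{marked} under $f$ if an odd number of them are occupied. A floor with an infinite number $m$ of rooms is marked if the set of its occupied rooms has cardinality $m$. The finite case is the familiar parity form of secret sharing; see~\cite{s79} for the general notion.

\begin{lemma}\label{sharing}
Suppose that a floor has $m$ rooms and the states of fewer than $m$ of them are prescribed. Then the remaining states can be chosen to make the floor marked, and they can be chosen to make it unmarked.
\end{lemma}
\begin{proof}
If $m$ is finite, any one remaining room can be used to set the parity. If $m$ is infinite, then $m$ rooms remain. Occupying them all marks the floor, and leaving them all vacant does not.
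\end{proof}

\begin{definition}\label{worlds}
Set $W$ consists of all pairs $(Y,f)$, where $Y\in\N$ and $f$ is an occupancy, such that for each $\sigma\in\Sigma$,
$$\sigma\in Y\quad\text{iff}\quad\text{some floor of wing $\sigma$ is marked under $f$}.$$
Let $(Y,f)\sim_e(Z,g)$ if $f(e)=g(e)$.
\end{definition}

By Lemma~\ref{sharing}, each $Y\in\N$ is the first component of a world. One floor can confirm that $\sigma\in Y$, while a refutation has to visit every floor of the wing. This asymmetry is the one in the vacancy example of~\cite{nt21}. A related coding appears in Ponomarev's representation of first-countable spaces as open images of metric spaces~\cite{p60}.

\begin{definition}
Domain $D$ is the set of closed terms of $\Phi(C)$, where, if equality is present, terms $s$ and $t$ are identified when $s=t$ belongs to the members of $\N$. Function symbols act on terms in the natural way. Relation $\pi(P,(Y,f))$ holds of $t_1,\dots,t_n$ if $P(t_1,\dots,t_n)\in Y$.
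\end{definition}

Equations are pure, so by condition~(b) all members of $\N$ contain the same ones. The equality axioms ensure that $\pi$ is well defined. We have obtained a binary evidence model.

\begin{lemma}\label{child}
If $(Y,f)\in W$, $\neg\K_\kappa\psi\in Y$, $F\subseteq E$, and $|F|<\kappa$, then there is a world $(Z,g)\sim_F(Y,f)$ such that $\neg\psi\in Z$.
\end{lemma}
\begin{proof}
If $\kappa=\infty$, take $Z$ from condition~(d). Then $(Z,f)$ is a world, and it is as required.

Let $\kappa$ be a cardinal. Let $S$ consist of those sentences $\K_\lambda\chi\in\Sigma\cap Y$ whose wing has at least $m(\lambda)$ rooms in $F$. The wings are disjoint, so $|S|\le|F|<\kappa$. The bound $\lambda$ of a member of $S$ satisfies $m(\lambda)\le|F|<\kappa$, so $\lambda\le\kappa$ by~(\ref{m}). Hence, $S$ fits $\kappa$ if $\kappa$ is infinite. If $\kappa$ is finite and $\lambda_1,\dots,\lambda_n$ are the bounds of distinct members of $S$, then
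$$\lambda_1\oplus\dots\oplus\lambda_n=1+m(\lambda_1)+\dots+m(\lambda_n)\le1+|F|\le\kappa,$$
and again $S$ fits $\kappa$. By condition~(c), there is $Z\in\N$ such that $S\cup\{\neg\psi\}\subseteq Z$. We define $g$ separately on each wing $\sigma=\K_\lambda\chi$.

\noindent Case I: $\sigma\in Z$. The wing has $\nu$ floors and $|F|<\kappa\le\nu$, so one floor is disjoint from $F$. Mark this floor, and let $g$ agree with $f$ on the rest of the wing.

\noindent Case II: $\sigma\notin Z$ and $\sigma\notin Y$. Let $g$ agree with $f$ on the wing. Then no floor of the wing is marked.

\noindent Case III: $\sigma\notin Z$ and $\sigma\in Y$. Then $\sigma\notin S$, so $F$ contains fewer than $m(\lambda)$ rooms of each floor of the wing. By Lemma~\ref{sharing}, all these floors can be made unmarked without changing any room in $F$.

By Definition~\ref{worlds}, the pair $(Z,g)$ is a world. Also, $g$ agrees with $f$ on $F$.
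\end{proof}

\begin{lemma}\label{truth}
$(Y,f)\Vdash\chi$ iff $\chi\in Y$, for each world $(Y,f)$ and each sentence $\chi\in\Phi(C)$.
\end{lemma}
\begin{proof}
We use induction on the number of connectives, quantifiers, and modalities in $\chi$. The atomic and Boolean cases follow from the definition of $\pi$ and the maximal consistency of $Y$. By condition~(a) and the classical axioms, $\forall x\,\psi\in Y$ iff $\psi[t/x]\in Y$ for all closed terms $t$. Each element of $D$ is the value of a closed term, so this settles the quantifier case.

Let $\chi$ be $\K_\kappa\psi$.

\noindent$(\Rightarrow)$ Suppose that $\chi\notin Y$. By Lemma~\ref{child} and the induction hypothesis, no set $F$ of size less than $\kappa$ witnesses $\chi$ at $(Y,f)$.

\noindent$(\Leftarrow)$ Suppose that $\chi\in Y$. By condition~(e), $Y$ contains a sentence $\sigma=\K_\lambda\psi$, where $\lambda\le\kappa$ is not a limit bound. If $\lambda=1$, let $F=\varnothing$. In this case $\sigma\in\Theta_1$, so $\sigma$ belongs to each member of $\N$ by condition~(b). If $\lambda>1$, let $F$ be a floor of wing $\sigma$ that is marked under $f$. Then $|F|=m(\lambda)<\kappa$, and this floor is marked in every world $(Z,g)\sim_F(Y,f)$. In both cases, $(Z,g)\sim_F(Y,f)$ implies $\sigma\in Z$, and hence $\psi\in Z$ by Truth. By the induction hypothesis, $F$ witnesses $\chi$.
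\end{proof}

\section{Completeness}\label{completeness section}

It remains to construct a canonical family. We place maximal consistent sets on a tree and enlarge the tree and the language together, in the spirit of the diagram method for constant domains~\cite{f78}. The first lemma below supplies new nodes.

\begin{lemma}\label{new node}
Let $B\subseteq C$, let $Y$ be a maximal consistent subset of $\Phi(B)$, and let $\neg\K_\kappa\psi\in Y$.
\begin{enumerate}
\item If $S\subseteq Y$ fits $\kappa$, then $(Y\cap\Theta_1)\cup S\cup\{\neg\psi\}$ is consistent.
\item If $\kappa$ is large, then $(Y\cap\Theta_\kappa)\cup\{\neg\psi\}$ is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the first set is inconsistent. Since $\Theta_1$ is closed under conjunction, there are $\theta\in Y\cap\Theta_1$ and distinct $\sigma_1,\dots,\sigma_n\in S$ such that $\vdash_\delta\sigma_1\wedge\dots\wedge\sigma_n\to(\theta\to\psi)$. Let $\lambda_i$ be the bound of $\sigma_i$. By Positive Introspection, $\K_{\lambda_i}\sigma_i\in Y$. Since $S$ fits $\kappa$, Combination gives $\K_\kappa(\theta\to\psi)\in Y$. Then $\K_\kappa\psi\in Y$ by Lemma~\ref{free}, a contradiction.

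If the second set is inconsistent, then $\vdash_\delta\theta\to\psi$ for some $\theta\in Y\cap\Theta_\kappa$. Then $\K_\kappa\theta\in Y$, so $\K_\kappa\psi\in Y$ by Monotonicity, again a contradiction.
\end{proof}

The next lemma carries a new constant across an edge of the tree in either direction. It is a syntactic version of the back-and-forth step used for Lyndon's preservation theorem~\cite{l59}.

\begin{lemma}\label{transfer}
Let $\Theta$ be $\Theta_1$ or $\Theta_\kappa$ for a large $\kappa$. Let $B\subseteq C$ and $c\in C\setminus B$. Suppose that $Y$ and $Z$ are maximal consistent subsets of $\Phi(B)$ and $Y\cap\Theta\subseteq Z$. Let $Y'$ and $Z'$ range over maximal consistent subsets of $\Phi(B\cup\{c\})$.
\begin{enumerate}
\item For each $Y'\supseteq Y$ there is $Z'\supseteq Z$ such that $Y'\cap\Theta\subseteq Z'$.
\item For each $Z'\supseteq Z$ there is $Y'\supseteq Y$ such that $Y'\cap\Theta\subseteq Z'$.
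\end{enumerate}
\end{lemma}
\begin{proof}
We use the closure properties from Lemma~\ref{closure}. Note that $\top,\bot\in\Theta$.

For item~1, it suffices to show that $Z\cup(Y'\cap\Theta)$ is consistent. Otherwise, $Z\vdash_\delta\neg\theta(c)$ for some $\theta(c)\in Y'\cap\Theta$. Replacing $c$ by a fresh variable $x$, we get $\forall x\,\neg\theta(x)\in Z$. However, $\exists x\,\theta(x)$ belongs to $Y'\cap\Phi(B)=Y$ and to $\Theta$, and so to $Z$. This contradicts the consistency of $Z$.

For item~2, it suffices to show that $Y$ is consistent with the negations of all sentences of $\Phi(B\cup\{c\})$ that lie in $\Theta\setminus Z'$. Otherwise, $Y\vdash_\delta\theta(c)$ for a finite disjunction $\theta(c)$ of such sentences. This disjunction also lies in $\Theta\setminus Z'$. However, $\forall x\,\theta(x)\in Y\cap\Theta\subseteq Z\subseteq Z'$, so $\theta(c)\in Z'$, a contradiction.
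\end{proof}

\begin{lemma}\label{family exists}
Suppose that $\Lambda$ is discrete, $\delta$ is regular, and $\Lambda$ and the signature have size at most $\delta$. Let $|C|=\delta$. Then each consistent set of sentences of $\Phi$ is contained in a member of a canonical family.
\end{lemma}
\begin{proof}
Write $C=\{c_\alpha\mid\alpha<\delta\}$ and $C_\alpha=\{c_\beta\mid\beta<\alpha\}$. A \emph{task} is a triple $(s,\chi,S)$, where $s<\delta$ is an ordinal, $\chi$ is a sentence of $\Phi(C)$, and $S$ is a finite set of knowledge sentences of $\Phi(C)$. There are $\delta$ tasks. Arrange them in a sequence of length $\delta$ in which each occurs cofinally often.

For each $\alpha\le\delta$, we define a tree $T_\alpha$ whose nodes are ordinals and have finite depth. Each edge is labelled with $\Theta_1$ or with $\Theta_\kappa$ for a large $\kappa$. Each node $s$ carries a maximal consistent subset $Y^\alpha_s$ of $\Phi(C_\alpha)$. The labelled trees and the sets increase with $\alpha$, and we maintain the invariant
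\begin{equation}\label{edge}
Y^\alpha_s\cap\Theta\subseteq Y^\alpha_t
\quad\text{whenever $t$ is a child of $s$ along an edge labelled $\Theta$}.
\end{equation}
Tree $T_0$ has the single node $0$, which carries a maximal consistent extension of the given set. At limit stages, take unions. This preserves maximal consistency and~(\ref{edge}). To pass from $\alpha$ to $\alpha+1$, let $(s,\chi,S)$ be task number $\alpha$. Call it \emph{active} if $s\in T_\alpha$ and $\chi\in Y^\alpha_s$. Perform two steps.

\smallskip\noindent
\emph{Step 1: a new node.} Suppose that the task is active and $\chi=\neg\K_\kappa\psi$. In each of the following cases, add node $\alpha+1$ as a child of $s$. It carries a maximal consistent extension, in $\Phi(C_\alpha)$, of the indicated set.
\begin{enumerate}
\item[(i)] If $\kappa$ is finite and $S$ is a subset of $Y^\alpha_s$ that fits $\kappa$, use the label $\Theta_1$ and the set $(Y^\alpha_s\cap\Theta_1)\cup S\cup\{\neg\psi\}$.
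\item[(ii)] If $\aleph_0\le\kappa\le\delta$, do the same with $S$ replaced by the set of all knowledge sentences in $Y^\alpha_s$ that have bound at most $\kappa$.
\item[(iii)] If $\kappa$ is large, use the label $\Theta_\kappa$ and the set $(Y^\alpha_s\cap\Theta_\kappa)\cup\{\neg\psi\}$.
\end{enumerate}
These sets are consistent by Lemma~\ref{new node}, and the new edge satisfies~(\ref{edge}). In all other cases, add no node.

\smallskip\noindent
\emph{Step 2: a new constant.} If the task is active and $\chi=\neg\forall x\,\psi$, extend the set at $s$ to a maximal consistent subset of $\Phi(C_{\alpha+1})$ that contains $\neg\psi[c_\alpha/x]$. This is possible because $c_\alpha$ is new. Otherwise, extend the set at the root to any maximal consistent subset of $\Phi(C_{\alpha+1})$. Then extend the sets at all other nodes by recursion on their distance from the node just treated. Each of them has exactly one neighbour that is closer to that node. Lemma~\ref{transfer} provides an extension that preserves~(\ref{edge}) on the edge to this neighbour.

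\smallskip
Let $Y_s=Y^\delta_s$ and $\N=\{Y_s\mid s\in T_\delta\}$. We check the conditions of Definition~\ref{family}. If $\chi\in Y_s$, then each task $(s,\chi,S)$ is active at cofinally many stages. Thus, Step~2 ensures~(a).

Each label contains $\Theta_1$, which is closed under negation. By~(\ref{edge}), adjacent nodes carry the same sentences from $\Theta_1$. The tree is connected, so~(b) holds.

For~(c), suppose that $\neg\K_\kappa\psi\in Y_s$, set $S\subseteq Y_s$ fits $\kappa$, and $|S|<\kappa$. If $\kappa\le\delta$, then $|S|<\delta$. By the regularity of $\delta$, we have $S\cup\{\neg\K_\kappa\psi\}\subseteq Y^\alpha_s$ for all sufficiently large $\alpha<\delta$. At one of these stages, case~(i) or case~(ii) creates the required node. If $\kappa$ is large, then $S\subseteq\Theta_\kappa$ by Lemma~\ref{closure}. Let $t$ be a child of $s$ created for $\neg\K_\kappa\psi$ in case~(iii). Then $S\cup\{\neg\psi\}\subseteq Y_t$ by~(\ref{edge}) at stage $\delta$.

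For~(d), take a child $t$ of $s$ created for $\neg\K_\infty\psi$ in case~(iii). Set $\Theta_\infty$ contains all knowledge sentences and their negations, so $Y_s$ and $Y_t$ have the same knowledge sentences by~(\ref{edge}). Finally,~(e) holds with $\lambda=\kappa$ because $\Lambda$ is discrete.
\end{proof}

To prove Theorem~\ref{main}, apply Lemma~\ref{family exists} to the consistent set $X\cup\{\neg\phi\}$. Let $Y\in\N$ contain this set, and choose a world $(Y,f)$ of the canonical model. By Lemma~\ref{truth}, this world satisfies $X$ and falsifies $\phi$. There are at most $\delta$ closed terms, so $|D|\le\delta$. The theorem is proved.

\subsection{Arbitrary Bounds and Bounded Domains}

\begin{theorem}[weak completeness]\label{weak}
Let $\Lambda$ be any nonempty set of bounds and let $\phi\in\Phi$.
\begin{enumerate}
\item $\vdash\phi$ iff $\phi$ is valid in all evidence models.
\item If $\Lambda$ contains no singular cardinal, then, for each infinite cardinal $\delta$, $\vdash_\delta\phi$ iff $\phi$ is valid in all evidence models with $|D|\le\delta$.
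\end{enumerate}
\end{theorem}
\begin{proof}
Passing to the universal closure, we may assume that $\phi$ is a sentence. Both implications from left to right follow from Theorem~\ref{soundness}. For the converses, choose a finite signature and a finite nonempty set $\Lambda_0\subseteq\Lambda$ whose language contains $\phi$. Set $\Lambda_0$ is discrete. An underivable sentence remains underivable in the smaller language, and a countermodel can be expanded to the full signature arbitrarily. Hence, item~1 follows from Theorem~\ref{main}.

For item~2, let $\delta_0$ be the largest member of $\{\aleph_0\}\cup\{\kappa\in\Lambda_0\mid\kappa\le\delta\}$. It is regular, and a member of $\Lambda_0$ exceeds $\delta_0$ iff it exceeds $\delta$. Thus, $\nvdash_\delta\phi$ implies $\nvdash_{\delta_0}\phi$ in the smaller language. Theorem~\ref{main} gives a countermodel with $|D|\le\delta_0\le\delta$.
\end{proof}

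\subsection{Attainable Knowledge and Omniscience}

The next statement answers the question of Naumov and Tao.

\begin{corollary}\label{open problem}
Let $\Lambda=\{\aleph_0,\infty\}$. In any signature without equality, classical predicate logic with S4 for $\A$, S5 for $\Om$, and the axiom $\A\phi\to\Om\phi$ is sound and strongly complete for evidence models. With equality, the same holds after adding the axiom $\theta\to\A\theta$ for all pure formulae $\theta$. In a countable signature, binary models with countable sets $D$ and $E$ suffice.
\end{corollary}
\begin{proof}
For these bounds, $\oplus$ is the maximum. Thus, Combination is derivable from the normality of the two modalities and $\A\phi\to\Om\phi$, and it yields them in turn. Given these principles, Rigidity is equivalent to the schema $\theta\to\A\theta$. Without equality, each pure formula is provably equivalent to $\top$ or $\bot$, so this schema is redundant. Now apply Theorems~\ref{soundness} and~\ref{main}. In a countable signature, take $\delta=\aleph_0$. Then $\vdash_\delta$ is $\vdash$, and $\Sigma$, $\nu$, and each $m(\lambda)$ are countable. Hence, $E$ is countable.
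\end{proof}

If all predicate symbols are nullary and equality is absent, then erasing the quantifiers turns a derivation into a propositional one. Therefore, the corollary includes the completeness theorem of~\cite{nt21}.

The axiom $\theta\to\A\theta$ has a side condition on $\theta$. We show that it cannot be traded for finitely many ordinary schemata. A \emph{substitution instance} of a formula is obtained by substituting formulae for its predicate symbols.

\begin{theorem}\label{not finite}
Let $\Lambda=\{\aleph_0,\infty\}$, and let the language have equality, infinitely many predicate symbols of each arity, and no function symbols. For each finite set $\Gamma$ of valid formulae, some valid formula is not derivable by our three rules from the classical axioms and the substitution instances of members of $\Gamma$.
\end{theorem}
\begin{proof}
Given nonempty sets $D_0\subseteq D_1$, consider the Kripke frame with worlds $0$ and $1$, in which the quantifiers at world $i$ range over $D_i$ and equality is identity. Let $\A\phi$ hold at $i$ if $\phi$ holds at all $j\ge i$, and let $\Om\phi$ hold at $i$ if $\phi$ does. As for any Kripke frame with expanding domains~\cite{gss09}, the formulae valid in this frame include the classical axioms and are closed under substitution, Modus Ponens, and Generalization. They are also closed under Combination, because both modalities are normal and $\A\phi\to\Om\phi$ is valid.

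Suppose that $D_0$ is infinite. Then the inclusion $D_0\subseteq D_1$ is elementary in the language of pure equality, so the frame validates Rigidity. It clearly validates our other axioms. By Theorem~\ref{weak}, it validates $\Gamma$.

The failure of a member of $\Gamma$ in a model on such a frame is expressed by a classical sentence about a structure with universe $D_1$, a predicate for $D_0$, and two copies of each predicate symbol in $\Gamma$. This sentence has no model in which $D_0$ is infinite. By compactness, there is $n\ge1$ such that $\Gamma$ is valid in the frame with $|D_0|=n$ and $|D_1|=n+1$. All formulae derivable from $\Gamma$ in the stated way are then valid in this frame. Let $\theta_n$ say that there are at most $n$ objects. Formula $\theta_n\to\A\theta_n$ is valid in all evidence models, but it is false at world $0$.
\end{proof}

\section{Limit Bounds}\label{limit section}

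We first show that the discreteness assumption in Theorem~\ref{main} is necessary.

\begin{theorem}\label{noncompact}
If $\Lambda$ is not discrete, then some unsatisfiable set of sentences has only satisfiable finite subsets. Hence, no sound system with finite derivations is strongly complete.
\end{theorem}
\begin{proof}
Let $\kappa$ be a limit bound and let $p$ be the sentence $\forall\bar x\,P(\bar x)$ for a predicate symbol $P$. Consider the set $\{\K_\kappa p\}\cup\{\neg\K_\lambda p\mid\lambda\in\Lambda,\ \lambda<\kappa\}$. A witness for $\K_\kappa p$ has size less than some $\lambda\in\Lambda$ below $\kappa$, so this set is unsatisfiable.

Given a finite subset, choose $\lambda\in\Lambda$ below $\kappa$ that is at least as large as the bounds in its negated sentences. Take a hotel with $\lambda$ rooms in which all occupancies are worlds, and let $p$ be true just when the hotel is full. The full hotel satisfies the finite subset.
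\end{proof}

\subsection{An Infinitary Rule}

In this subsection, $\Lambda=\{1,2,\dots\}\cup\{\aleph_0,\infty\}$, the signature is countable, and $\delta=\aleph_0$. Thus, $\vdash_\delta$ is $\vdash$. A \emph{context} is given by the grammar
$$\Psi:=[\,\cdot\,]\mid\chi\to\Psi\mid\forall x\,\Psi\mid\K_1\Psi\mid\Om\Psi,$$
where $\chi$ is a formula. The quantifiers of a context may bind variables of the formula placed in it. The \emph{$\omega$-rule} is
$$\frac{\Psi[\neg\K_n\psi]\quad\text{for all finite }n\ge1}{\Psi[\neg\A\psi]}\,,$$
where the premises and the conclusion are sentences. We write $X\vdash^\omega\phi$ if $\phi$ belongs to the least set of sentences that contains $X$ and all derivable sentences and is closed under Modus Ponens and the $\omega$-rule.

\begin{theorem}\label{omega}
For this set $\Lambda$, a countable signature, and any set $X\cup\{\phi\}$ of sentences, $X\vdash^\omega\phi$ iff every world of an evidence model that satisfies $X$ satisfies $\phi$.
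\end{theorem}

We obtain a canonical family by the standard Henkin method for countably many infinitary rules~\cite{t70,g93}; compare~\cite{t25}. Let $C$ be countably infinite. Call a set of sentences of $\Phi(C)$ \emph{closed} if it contains all derivable sentences and is closed under Modus Ponens, the $\omega$-rule, and the \emph{$C$-rule}: from $\psi[c/x]$ for all $c\in C$, infer $\forall x\,\psi$.

\begin{lemma}\label{lindenbaum}
If $Y$ is closed, $\chi$ is a sentence, and $\neg\chi\notin Y$, then $Y\cup\{\chi\}$ is contained in a closed maximal consistent set.
\end{lemma}
\begin{proof}
List all sentences and all instances of the two infinitary rules in a sequence of length $\omega$. Starting from $\chi_0=\chi$, we obtain $\chi_{i+1}$ by adding a conjunct to $\chi_i$, in such a way that $\neg\chi_i\notin Y$ for all $i$.

If item $i$ is a sentence $\psi$, add $\psi$ or $\neg\psi$. At least one choice preserves the requirement. If item $i$ is a rule instance with conclusion $\rho$ and $\chi_i\to\rho\in Y$, add $\rho$. If $\chi_i\to\rho\notin Y$, then $\chi_i\to\eta\notin Y$ for some premise $\eta$. For the $\omega$-rule, this holds because $\chi_i\to\Psi$ is a context. For the $C$-rule, it holds because $\forall x(\chi_i\to\psi)$ implies $\chi_i\to\forall x\,\psi$. In this case, add $\neg\eta$.

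The set of sentences $\psi$ such that $\chi_i\to\psi\in Y$ for some $i$ is maximal consistent and contains $Y\cup\{\chi\}$. For each rule instance, it contains the conclusion or omits a premise.
\end{proof}

\begin{lemma}\label{omega child}
Let $Y$ be a closed maximal consistent set, $\kappa\in\{1,\infty\}$, and $\neg\K_\kappa\psi\in Y$. Then there is a closed maximal consistent set $Z$ such that $\neg\psi\in Z$ and $Y\cap\Theta_\kappa=Z\cap\Theta_\kappa$.
\end{lemma}
\begin{proof}
Let $Y^*=\{\chi\mid\K_\kappa\chi\in Y\}$. By Combination, $Y^*$ contains the derivable sentences and is closed under Modus Ponens. It is closed under the $\omega$-rule because $\K_\kappa\Psi$ is a context, and under the $C$-rule by item~4 of Lemma~\ref{closure}. Since $\psi\notin Y^*$, Lemma~\ref{lindenbaum} gives a closed maximal consistent set $Z\supseteq Y^*\cup\{\neg\psi\}$. Finally, $Y\cap\Theta_\kappa\subseteq Y^*\subseteq Z$, and $\Theta_\kappa$ is closed under negation.
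\end{proof}

We now prove Theorem~\ref{omega}. Formula $\neg\A\psi$ holds at a world under an assignment iff all formulae $\neg\K_n\psi$ do. Each operation used to form contexts commutes with arbitrary conjunctions. Hence, the $\omega$-rule preserves truth at a world, and soundness follows from Theorem~\ref{soundness}.

Suppose that $X\nvdash^\omega\phi$. Write a sentence of $\Phi(C)$ as $\chi(\bar c)$, where $\chi(\bar x)\in\Phi$ and $\bar c$ is a list of distinct constants from $C$. Put this sentence in $Y_0$ if $X\vdash^\omega\forall\bar x\,\chi(\bar x)$. By classical logic, this does not depend on how the sentence is written. Set $Y_0$ contains $X$ and the derivable sentences, is closed under Modus Ponens, and omits $\phi$. It is closed under the $\omega$-rule because the premises of an instance involve the same finitely many constants and $\forall\bar x\,\Psi$ is a context. It is closed under the $C$-rule, as one sees from a premise $\psi[c/x]$ such that $c$ does not occur in $\psi$. By Lemma~\ref{lindenbaum}, some closed maximal consistent set $Y_1$ contains $X\cup\{\neg\phi\}$.

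Let $\N$ consist of the closed maximal consistent sets that agree with $Y_1$ on $\Theta_1$. Conditions~(a) and~(e) of Definition~\ref{family} follow from closure under the $C$-rule and the $\omega$-rule. Condition~(b) holds by the choice of $\N$, and~(d) follows from Lemmas~\ref{omega child} and~\ref{closure}.

In condition~(c), set $S$ is finite because $\kappa\le\aleph_0$. Let $\sigma$ be its conjunction. If $\K_1(\sigma\to\psi)\in Y$, then Positive Introspection and Combination give $\K_\kappa\psi\in Y$, since $S$ fits $\kappa$ and $1$ is the unit of $\oplus$. Thus, $\neg\K_1(\sigma\to\psi)\in Y$. By Lemma~\ref{omega child}, some $Z\in\N$ contains $S\cup\{\neg\psi\}$.

Therefore, $\N$ is a canonical family. By Lemma~\ref{truth}, any world $(Y_1,f)$ of its model satisfies $X$ and falsifies $\phi$. This proves Theorem~\ref{omega}.

\subsection{Dependence on the Continuum Hypothesis}

One uncountable bound can change the picture.

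\begin{theorem}\label{ch}
Suppose that $\Lambda$ contains all finite bounds, $\aleph_0$, and $\aleph_2$. There is a recursive set of sentences, in a countable signature with equality, that is satisfiable iff $2^{\aleph_0}\ge\aleph_2$.
\end{theorem}
\begin{proof}
Take constants $d_1,d_2,\dots$ and the sentences
\begin{gather}
\forall x\,(\K_nP(x)\to x=d_1\vee\dots\vee x=d_n),\quad\text{for finite }n\ge1,\label{ch1}\\
\forall y\,\forall z\,\bigl(\forall x\,(\A P(x)\to(R(x,y)\leftrightarrow R(x,z)))\to y=z\bigr),\label{ch2}\\
\forall y\,\A Q(y)\wedge\neg\K_{\aleph_2}\forall y\,Q(y).\label{ch3}
\end{gather}
Suppose that they hold at a world. By~(\ref{ch1}), only countably many objects satisfy $\A P(x)$ there. Then $|D|\le2^{\aleph_0}$ by~(\ref{ch2}). If $|D|\le\aleph_1$, the union of finite witnesses for the instances of $\A Q(y)$ witnesses $\K_{\aleph_2}\forall y\,Q(y)$, contrary to~(\ref{ch3}). Thus, $\aleph_2\le|D|\le2^{\aleph_0}$.

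Conversely, suppose that $2^{\aleph_0}\ge\aleph_2$. Let $D$ be the power set of the positive integers, and let the constants $d_n$ denote distinct elements. Take a hotel with a separate block of $n$ rooms for each $n\ge1$ and one further room for each $y\in D$. All occupancies are worlds. Let $P(x)$ say that, for some $n$, $x=d_n$ and block $n$ is full. Let $Q(y)$ say that room $y$ is occupied, and let $R(x,y)$ say that $x=d_n$ for some $n\in y$. In the full hotel, $\K_nP(x)$ holds just for $x=d_1,\dots,d_{n-1}$, and a witness for knowing $\forall y\,Q(y)$ needs $2^{\aleph_0}$ rooms. Hence, the full hotel satisfies (\ref{ch1})--(\ref{ch3}).
\end{proof}

\section{Conclusion}

Over constant domains and without equality, the first-order logic of attainable knowledge and omniscience needs only the propositional axioms and the classical laws of quantifiers. Equality adds Rigidity. The same principles, with the Combination rule, describe the valid formulae for every set of cardinal bounds on evidence, and they describe consequence from arbitrary assumptions exactly when that set is discrete.

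Two cases are not settled here. Item~2 of Theorem~\ref{weak} excludes singular bounds, for which the Barcan formula can fail even when the domain is smaller than the bound. Also, Theorems~\ref{omega} and~\ref{ch} leave open whether a natural infinitary system is strongly complete for the bounds $\{1,2,\dots\}\cup\{\aleph_0,\aleph_1,\infty\}$.

\end{document}
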